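# Completely mixed linear games and lines of equalizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a self-dual cone in a finite dimensional real inner product space, $e$ an interior point of $K$, and $L$ a linear transformation. We show that the linear game $(L,e)$ is completely mixed if and only if the inverse images of $\mathbb Re$ under $L$ and $L^T$ are lines meeting the interior of $K$. From this we obtain short proofs of two theorems of Gowda: the generalization of Kaplansky's theorem on games of value zero, and the description of the set $\Omega(L)$ of all interior points $e$ for which $(L,e)$ is completely mixed. The only game-theoretic result assumed is the min–max theorem.

*MSC:* 91A05, 46N10

*Keywords:* Self-dual cone; Value; Completely mixed game; Equalizing strategy

## 1. Introduction

This note concerns the linear games introduced by Gowda and Ravindran [3] and studied further by Gowda [1]. Let $V\neq\{0\}$ be a finite dimensional real inner product space and $K$ a self-dual cone in $V$, with interior $K^\circ$. For $e\in K^\circ$, the *strategies* are the elements of the compact convex set
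$$\Delta(e):=\{x\in K:\langle x,e\rangle=1\}.$$
A linear transformation $L$ on $V$ defines a zero-sum game $(L,e)$ with pay-off $\langle L(x),y\rangle$. A pair of strategies $(x,y)$ is *optimal* if
$$\langle L(x'),y\rangle\le\langle L(x),y\rangle\le\langle L(x),y'\rangle\qquad\forall\,x',y'\in\Delta(e).\tag{1}$$
By the min–max theorem [6, Theorems 1.5.1 and 1.3.1], optimal pairs exist and all have the same pay-off, the *value* $v(L,e)$. The game is *completely mixed* if every optimal pair lies in $K^\circ\times K^\circ$. We put
$$\Omega(L):=\{e\in K^\circ:(L,e)\text{ is completely mixed}\}.$$

There are two central results in [1]. Theorem 6 there characterizes completely mixed games of value zero, extending a theorem of Kaplansky [5] on matrix games. Theorem 7 there determines $\Omega(L)$. Their proofs draw on a body of results from [3]:

- the description of optimal pairs by cone inequalities;
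- uniqueness of the optimal pair in a completely mixed game;
- the dimension of $\ker L$ in such a game, and the invertibility of $L$ when the value is nonzero;
- a characterization of positive value, from which [1] deduces that the sign of $v(L,e)$ is independent of $e$.

The later paper [2] recalls the value zero results without new proofs.

In the present note, we prove both theorems in full without assuming any of these results. We work with the subspace
$$E(L,e):=\{x\in V: L(x)\in\mathbb Re\},$$
whose definition does not involve the value. One connectedness argument shows that this subspace is a line when the game is completely mixed (Theorem 1). Uniqueness of the optimal pair, the dimension of the kernel and invertibility can all be read off from this. The two theorems of [1] then correspond to the two ways in which $E(L,e)$ can be a line: it equals $\ker L$ (Section 4), or $L$ is invertible and it is spanned by $L^{-1}(e)$ (Section 5). Of the sign theorem, only a special case is needed, and that takes one line.

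The ingredients are classical. The strategies in $E(L,e)$ are the *equalizing* strategies, and Lemma 1 below is the familiar indifference principle; see [4] for the matrix setting and [1, Theorem 1(1)] for a version on cones. The connectedness step is a form of the device, going back to Kaplansky [5], of moving an optimal strategy until it reaches the boundary. For matrix games, Theorem 1 is essentially a reformulation of Kaplansky's results, and related determinantal criteria for bimatrix games are surveyed in [4, Section 4]. What we offer is the shorter route obtained by proving this criterion first and directly.

## 2. Preliminaries

Self-duality means that $K$ equals $K^*:=\{x:\langle x,y\rangle\ge0\ \forall\, y\in K\}$; in particular, $K$ is a closed convex cone. We write $x>0$ for $x\in K^\circ$. If $x>0$, then $x\ne0$ and $-x\notin K$. Also,
$$0\ne x\in K,\quad e>0\quad\Longrightarrow\quad\langle x,e\rangle>0,\tag{2}$$
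because $e-\varepsilon x\in K$ for small $\varepsilon>0$. Thus every nonzero element of $K$ has a positive multiple in $\Delta(e)$.

A *positive line* is a subspace $\mathbb Rx$ with $x>0$. It contains exactly one strategy, and that strategy lies in $K^\circ$.

The transpose of $L$ is denoted by $L^T$. For $c,d\in V$, the symbol $c\,d^T$ stands for the map $x\mapsto\langle x,d\rangle c$, so that
$$L\,(c\,d^T)=L(c)\,d^T\quad\text{and}\quad(c\,d^T)\,L=c\,(L^T(d))^T.\tag{3}$$

## 3. A basic criterion

In this section, we fix $L$ and $e>0$ and write $v:=v(L,e)$, $E:=E(L,e)$ and $E':=E(L^T,e)$.

**Lemma 1.**

(a) *Every pair of strategies $(x,y)\in E\times E'$ is optimal, and $L(x)=v\,e=L^T(y)$.*

(b) *If some optimal pair lies in $K^\circ\times K^\circ$, then every optimal pair lies in $E\times E'$.*

**Proof.** (a) Write $L(x)=\lambda e$ and $L^T(y)=\mu e$. Then $\langle L(x),y'\rangle=\lambda$ and $\langle L(x'),y\rangle=\mu$ for all strategies $x',y'$. Hence $\lambda=\langle L(x),y\rangle=\mu$, and (1) holds with equalities.

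(b) Let $(\bar x,\bar y)$ and $(x,y)$ be optimal, with $\bar x,\bar y>0$, and let $z\perp e$. For all small $t$ of either sign, $\bar x+tz$ and $\bar y+tz$ are strategies. By (1),
$$\langle L(x),\bar y\rangle\le v\le\langle L(x),\bar y+tz\rangle\quad\text{and}\quad\langle L(\bar x+tz),y\rangle\le v\le\langle L(\bar x),y\rangle.$$
So $L(x)$ and $L^T(y)$ are orthogonal to every $z\perp e$; that is, they are multiples of $e$. $\square$

**Theorem 1.** *The game $(L,e)$ is completely mixed if and only if $E$ and $E'$ are positive lines. In this case, the strategies $\bar x\in E$ and $\bar y\in E'$ form the only optimal pair, and $L(\bar x)=v\,e=L^T(\bar y)$.*

**Proof.** Suppose the game is completely mixed, and take an optimal pair $(\bar x,\bar y)$. By Lemma 1(b), $\bar x\in E$ and $\bar y\in E'$. By Lemma 1(a), any nonzero $x\in E\cap K$, once scaled into $\Delta(e)$, forms an optimal pair with $\bar y$; hence $x>0$. So $E\setminus\{0\}$ is covered by the disjoint open sets $K^\circ$ and $V\setminus K$. It meets the first in $\bar x$ and the second in $-\bar x$, and is therefore disconnected. A real space of dimension at least two stays connected when the origin is removed, so $E=\mathbb R\bar x$. In the same way, $E'=\mathbb R\bar y$.

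Conversely, suppose $E$ and $E'$ are positive lines, and let $\bar x,\bar y>0$ be the strategies on them. By Lemma 1(a), $(\bar x,\bar y)$ is optimal and satisfies the stated equations. By Lemma 1(b), there is no other optimal pair. $\square$

## 4. Games of value zero

The next result contains Theorem 6 of [1].

**Theorem 2.** *Let $e>0$ and $v(L,e)=0$. The game $(L,e)$ is completely mixed if and only if*

(i) *$\dim\ker L=1$, and*

(ii) *$LS=SL=0$ for some $S=\bar x\,\bar y^T$ with $\bar x,\bar y>0$.*

*Furthermore, under* (i) *and* (ii)*, the game $(L,e')$ is completely mixed for every $e'>0$, and every linear $M$ with $LM=ML=0$ is a scalar multiple of $S$.*

**Proof.** By (3) and the equality $\dim\ker L=\dim\ker L^T$, conditions (i) and (ii) together say that
$$\ker L=\mathbb R\bar x\quad\text{and}\quad\ker L^T=\mathbb R\bar y\qquad\text{for some }\bar x,\bar y>0.\tag{4}$$

If $(L,e)$ is completely mixed, Theorem 1 with $v=0$ gives $\mathbb R\bar x\subseteq\ker L\subseteq E(L,e)=\mathbb R\bar x$, and likewise for $L^T$ and $\bar y$. This is (4).

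Now assume (4) and let $e'>0$. If $L(x)=\lambda e'$, then $\lambda\langle e',\bar y\rangle=\langle x,L^T(\bar y)\rangle=0$, so $\lambda=0$ by (2). Thus $E(L,e')=\ker L$, and similarly $E(L^T,e')=\ker L^T$. By Theorem 1, $(L,e')$ is completely mixed.

Finally, $LM=0$ places the range of $M$ in $\mathbb R\bar x$, so $M=\bar x\,a^T$ for some $a\in V$. By (3), $ML=0$ then gives $a\in\ker L^T=\mathbb R\bar y$. $\square$

The matrix form of this result [1, Corollary 1] follows just as in [1]. Here $\operatorname{adj}A$ is the transposed cofactor matrix of $A$.

**Corollary 1.** *Let $K$ be self-dual in $\mathbb R^n$ with the usual inner product, $A\in\mathbb R^{n\times n}$, $e>0$, and $v(A,e)=0$. Then $(A,e)$ is completely mixed if and only if $A$ has rank $n-1$ and $\operatorname{adj}A$ is a nonzero multiple of $\bar x\,\bar y^T$ for some $\bar x,\bar y>0$.*

**Proof.** When $A$ has rank $n-1$, the matrix $M=\operatorname{adj}A$ is nonzero and $AM=MA=0$. Both implications now follow from Theorem 2. $\square$

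For $K=\mathbb R^n_+$, this is Kaplansky's condition that the rank be $n-1$ and the cofactors be all positive or all negative.

## 5. The set $\Omega(L)$

We now prove Theorem 7 of [1].

**Theorem 3.** *Let $e^*\in\Omega(L)$ and $v^*:=v(L,e^*)$.*

(a) *If $v^*=0$, then $\Omega(L)=K^\circ$.*

(b) *If $v^*>0$, then $\Omega(L)=K^\circ\cap L(K^\circ)\cap L^T(K^\circ)$.*

(c) *If $v^*<0$, then $\Omega(L)=K^\circ\cap L(-K^\circ)\cap L^T(-K^\circ)$.*

*Consequently, for every $L$, the set $\Omega(L)$ is empty or an open convex cone.*

**Proof.** Item (a) is contained in Theorem 2. Let $v^*\ne0$ and let $\sigma=\pm1$ be its sign. By Theorem 1, the optimal pair $(x^*,y^*)$ of $(L,e^*)$ satisfies
$$\ker L\subseteq E(L,e^*)=\mathbb Rx^*\quad\text{and}\quad L(x^*)=L^T(y^*)=v^*e^*\neq0.$$
Hence $L$ is invertible. For any $e>0$, the line $E(L,e)$ is then spanned by $x:=\sigma L^{-1}(e)$, and
$$|v^*|\,\langle x,e^*\rangle=\sigma\langle x,L^T(y^*)\rangle=\langle e,y^*\rangle>0.$$
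By (2), this rules out $-x>0$. So $E(L,e)$ is a positive line exactly when $x>0$, that is, when $e\in L(\sigma K^\circ)$. Likewise, $E(L^T,e)$ is a positive line exactly when $e\in L^T(\sigma K^\circ)$. Theorem 1 now gives (b) and (c).

The last assertion holds because $K^\circ$ and its images under invertible linear maps are open convex cones. $\square$

**Remarks.** The proofs of Theorems 1–3 use self-duality only through the elementary facts of Section 2. They therefore remain valid for any pointed closed convex cone $K$ with nonempty interior, provided $e$, $e'$ and $e^*$ are taken in $(K^*)^\circ$. The first $K^\circ$ in the definition of $\Omega(L)$ and in each formula of Theorem 3 is then replaced by $(K^*)^\circ$. For earlier work on linear games over cones that need not be self-dual, see [7].
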